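# Conditioning and storage in deterministic streaming pruning of positive discrete measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming Carathéodory–Steinitz pruning compresses an $M$-point positive quadrature rule, preserves the moments of an $N$-dimensional space $V$, and uses storage independent of $M$. It does not control the mass matrix of $V$. When all nodes are available at once, $O(N)$ of them suffice to reproduce that matrix with bounded relative condition number. We study the same task for deterministic algorithms that read the nodes once, keep at most $RN$ of them, and cannot recover a discarded node.

For $R\ge45$ and $N^C\le M\le e^{N/R}$, we prove that the best worst-case condition number lies between $M^{c/(\sqrt R\log 2R)}$ and $M^{27/\sqrt R}$. The upper bound holds for every $V$. It is attained by a moment-preserving procedure whose steps are nonconvex minimizations. The lower bound uses affine functions on $\mathbb R^{N-1}$ and geometrically growing weights, and applies even if moments need not be preserved. For unrestricted $M$, it shows that keeping $O(N)$ nodes forces a worst-case condition number $e^{\Omega(N)}$, and that a bounded condition number requires $\Omega(N^{5/3}/\log^{2/3}N)$ nodes. About $N^2/2$ nodes always suffice. We do not close this last gap.

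## 1. Introduction

A positive quadrature rule with many nodes can be replaced by a rule on at most $N$ of those nodes without changing the integrals of $N$ prescribed functions. Bělík, Chan and Narayan [3] give a streaming implementation of this reduction, called SCSP. It reads the $M$ input nodes once, is deterministic, and holds only $O(N)$ nodes however large $M$ is.

Moment preservation is often not the only requirement. Least squares approximation and Galerkin discretization also use the rule to integrate products of functions from the approximation space $V$. They need the pruned mass matrix to be comparable to the original one. Conditioning also enters the stability theorem of [3], whose constants involve the inverse of the pruned Vandermonde matrix.

One remedy is to preserve the moments of all products, which can cost about $N^2/2$ nodes. Offline, this is wasteful: by the theorem of Batson, Spielman and Srivastava [2], $4N$ nodes give a relative condition number of at most $9$. It is natural to ask whether a better pivoting rule, perhaps with a larger window of nodes, could achieve this in a stream.

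We show that no deterministic rule can, and we quantify the loss. Write $K=RN$ for the number of nodes kept. There are two main results.

First, we give a deterministic streaming procedure that preserves the moments of any $V$ exactly and has condition number at most $M^{27/\sqrt R}$ for $R\ge45$ (Theorem 3.1). Thus $O(N\log^2M)$ nodes give condition number $2$. Each step is a finite-dimensional minimization, for which we claim no running time. A variant that gives up exact moments runs in polynomial time.

Second, we prove a lower bound for every deterministic algorithm whose discards are final (Theorem 4.1). For $N^C\le M\le e^{N/R}$ it matches the exponent of the upper bound up to a factor $O(\log 2R)$. For unrestricted $M$, it shows that bounded condition number requires $N^{5/3-o(1)}$ nodes, already for affine functions. Randomized sampling needs only $O(N\log N)$ nodes in expectation. So determinism, length-independent storage and good conditioning together carry a polynomial cost.

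All statements concern exact arithmetic, and the lower bounds are worst-case statements.

## 2. Background

We write $[M]=\{1,\dots,M\}$. For symmetric matrices, $\preceq$ is the positive semidefinite order. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. We assume $M,N\ge2$.

### 2.1. Positive rules and mass matrices

Let $V=\operatorname{span}\{v_1,\dots,v_N\}$ and $v(x)=(v_1(x),\dots,v_N(x))^T$. The input consists of nodes $x_i$ and weights $w_i>0$. Put
$$
\mu_t=\sum_{i\le t}w_i\delta_{x_i},\qquad a_i=\sqrt{w_i}\,v(x_i),\qquad G_t=\sum_{i\le t}a_ia_i^T .
$$
Thus $G_t$ is the mass matrix of $\mu_t$. A positive rule $\nu$ is *exact* for $\mu$ if $\int f\,d\nu=\int f\,d\mu$ for all $f\in V$.

**Definition 2.1.** The *condition number* $\kappa(\nu,\mu)$ is the infimum of $b/a$ over all $0<a\le b$ such that
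$$
a\int f^2\,d\mu\le\int f^2\,d\nu\le b\int f^2\,d\mu\qquad\text{for all }f\in V. \tag{2.1}
$$
It is infinite if there is no such pair.

This is the spectral condition number of the mass matrix of $\nu$ in a $\mu$-orthonormal basis.

### 2.2. Streaming pruning algorithms

**Definition 2.2.** A *$K$-node pruning algorithm* reads the pairs $(x_t,w_t)$ in order. After reading the $t$-th pair, it deterministically chooses a set of stored indices
$$
S_t\subseteq S_{t-1}\cup\{t\},\qquad |S_t|\le K,\qquad S_0=\emptyset .
$$
Its output is a positive rule supported on $\{x_i:i\in S_M\}$.

Nodes waiting in a buffer count as stored. SCSP is such an algorithm, for every deterministic choice of kernel vectors and signs. Applied to $V$ together with all products $v_iv_j$, it is exact and achieves $\kappa=1$ with $K\le N(N+3)/2$, for every $M$.

### 2.3. Alternative algorithms

Without exactness, (2.1) is the problem of spectral sparsification. The standard deterministic streaming method applies [2] along a binary merge-and-reduce tree. It keeps $O(N\log^3M)$ nodes; see [12]. Cohen, Musco and Pachocki [6] study online selection, where an accepted row is never removed, and prove matching bounds in that model. A derandomized version appears in [5]. Their lower bound does not apply when old rows can be removed. Ghashami and Phillips [8] give an obstruction to adapting one particular algorithm, Frequent Directions, to retain input rows. We know of no earlier superlinear lower bound for constant condition number under Definition 2.2.

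Randomization changes the problem. Give node $i$ an independent uniform label $\xi_i\in[0,1]$, and keep it while
$$
\xi_i\le C\log N\cdot a_i^TG_t^{\dagger}a_i .
$$
The thresholds decrease with $t$ and sum to at most $CN\log N$. Hence the expected number of stored nodes is $O(N\log N)$ at every time. The final set is a leverage score sample. For each fixed input, it gives $\kappa\le2$ with high probability after reweighting [16]; see also [9]. Well-conditioned exact quadrature from random samples is studied in [4].

## 3. Pruning through a spectral potential

Fix an integer $p\ge2$ and put $\theta=1/p$. Nodes where all of $V$ vanishes can be skipped, so we assume $a_i\ne0$. We represent a rule by multipliers $u_i\ge0$, as $\nu=\sum_iu_iw_i\delta_{x_i}$.

### 3.1. The algorithm

For positive semidefinite $A,G$ with the same range, let $\varphi(A,G)$ be the sum of the $p$-th powers of the eigenvalues of $G^{-1}A$ on that range. Define
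$$
A_\pm(u)=\sum_iu_i^{1\pm\theta}a_ia_i^T,\qquad 
\Phi_t(u)=\varphi(A_-(u),G_t)+\varphi(G_t,A_+(u)).
$$
We set $\Phi_t(u)=\infty$ if the range of $A_\pm(u)$ is smaller than that of $G_t$.

Power potentials are familiar in sparsification [11], as is the search for directions of small curvature by counting dimensions [10, 15]. Here the exponents $1\pm\theta$ add enough concavity to make every minimizer sparse.

> **Algorithm 1.** Start with $S_0=\emptyset$. For $t=1,2,\dots$:
>
> 1. Read $(x_t,w_t)$, and update $G_t$ and $\eta_t=\int v\,d\mu_t$.
> 2. Let $W_t$ be the set of $u\ge0$ supported on $S_{t-1}\cup\{t\}$ with $\sum_iu_iw_iv(x_i)=\eta_t$ and $\sum_iu_i=t$.
> 3. Let $u^{(t)}$ be the lexicographically first minimizer of $\Phi_t$ on $W_t$. Set $S_t=\operatorname{supp}u^{(t)}$.

The set $W_t$ is compact and contains $u^{(t-1)}$ extended by $u_t=1$. The function $\Phi_t$ is lower semicontinuous, so step 3 is well defined. Besides the stored nodes and their weights, the algorithm carries only $G_t$, $\eta_t$ and $t$. It does not need to know $M$.

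**Theorem 3.1.** For every $V$ and every input, Algorithm 1 keeps at most $5(p+1)^2N$ nodes. At every time $t$, its rule $\nu_t$ is exact for $\mu_t$ and satisfies
$$
(2t^2)^{-1/p}\int f^2\,d\mu_t\le\int f^2\,d\nu_t\le(2t^2)^{1/p}\int f^2\,d\mu_t,\qquad f\in V .
$$
In particular, if $K=RN$ with $R\ge45$, there is an exact $K$-node pruning algorithm with $\kappa\le M^{27/\sqrt R}$.

### 3.2. Analysis

The first lemma controls an arrival, regardless of its weight.

**Lemma 3.2.** If $A,G\succeq0$ have the same range, then $\varphi(A+aa^T,G+aa^T)\le\varphi(A,G)+1$ for every vector $a$.

*Proof.* Suppose $a$ is outside the common range. Choose $y$ in the common kernel with $a^Ty=1$. Decomposing $\mathbb R^N=a^\perp\oplus\mathbb Ry$ shows that the new eigenvalues are the old ones together with $1$.

Otherwise work on the common range. Let $\lambda_j$ and $\lambda'_j$ be the old and new eigenvalues in decreasing order. Each new Rayleigh quotient lies between the old quotient and $1$, so $\lambda'_j\le\max(\lambda_j,1)$. The quotients agree on $a^\perp$, so interlacing gives $\lambda'_{j+1}\le\lambda_j$.

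Suppose exactly $j_0$ new eigenvalues exceed $1$. Then $\lambda'_j\le\lambda_j$ for $j\le j_0$. The next eigenvalue, if there is one, is at most $1$, and $\lambda'_j\le\lambda_{j-1}$ for $j\ge j_0+2$. Sum the $p$-th powers. ∎

**Lemma 3.3.** A minimizer of $\Phi_t$ on $W_t$ with finite value has at most $5(p+1)^2N$ nonzero entries.

*Proof.* Work on the range of $G_t$, in coordinates where $G_t=I$. Then $\Phi_t=\operatorname{tr}A_-^p+\operatorname{tr}A_+^{-p}$. For $i$ in the support of the minimizer $u$, put
$$
b_i=u_i^{(1-\theta)/2}a_i,\qquad c_i=u_i^{(1+\theta)/2}a_i,\qquad 
\ell_i=\max\{b_i^TA_-^{-1}b_i,\ c_i^TA_+^{-1}c_i\}.
$$
Then $\sum_i\ell_i\le2N$.

Consider the path $u_i(s)=u_i(1+sh_i)$. The first derivatives of $A_-$ and $A_+$ at $s=0$ are
$$
E_-=(1-\theta)\sum_ih_ib_ib_i^T,\qquad E_+=(1+\theta)\sum_ih_ic_ic_i^T .
$$
Using $p\theta=1$, the second derivative of $\Phi_t$ at $0$ is $H(h)-\sum_id_ih_i^2$, where
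$$
\begin{aligned}
H(h)&=p\sum_{j=0}^{p-2}\operatorname{tr}(A_-^jE_-A_-^{p-2-j}E_-)+p\sum_{j=1}^{p+1}\operatorname{tr}(A_+^{-j}E_+A_+^{j-p-2}E_+),\\
d_i&=(1-\theta)\,b_i^TA_-^{p-1}b_i+(1+\theta)\,c_i^TA_+^{-p-1}c_i>0 .
\end{aligned}
$$
Every trace in $H$ is a squared Frobenius norm, so $H$ is positive semidefinite.

For $A\succ0$, the function $j\mapsto b^TA^jb$ is log-convex. In the two ranges of $j$ above, this gives
$$
\begin{aligned}
(b^TA^jb)(b^TA^{p-2-j}b)&\le(b^TA^{-1}b)(b^TA^{p-1}b),\\
(b^TA^{-j}b)(b^TA^{j-p-2}b)&\le(b^TA^{-1}b)(b^TA^{-p-1}b).
\end{aligned}\tag{3.1}
$$
Hence the diagonal entries of $H$ satisfy $H_{ii}\le(p+1)^2\ell_id_i$.

Call $i$ *light* if $\ell_i\le1/(2(p+1)^2)$. At most $4(p+1)^2N$ indices are not light. Suppose $n$ indices are light, and restrict to them. The positive semidefinite matrix $(H_{ij}/\sqrt{d_id_j})$ has trace at most $n/2$, so at least $n/2$ of its eigenvalues are less than $1$. The second derivative is therefore negative definite on a subspace of dimension at least $n/2$.

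If $n/2>N+1$, this subspace contains a nonzero direction that preserves the $N+1$ equations defining $W_t$. That direction is feasible for small $s$ of either sign, which contradicts minimality. So the support has size at most $4(p+1)^2N+2N+2\le5(p+1)^2N$. ∎

*Proof of Theorem 3.1.* Extending $u^{(t-1)}$ by $u_t=1$ adds $a_ta_t^T$ to $A_-$, $A_+$ and $G_{t-1}$. By Lemma 3.2 and induction, $\Phi_t(u^{(t)})\le2t$. Lemma 3.3 gives the node bound, and exactness is part of the definition of $W_t$.

Since $u_i\le t$, the mass matrix $A=\sum_iu_ia_ia_i^T$ satisfies
$$
t^{-\theta}(2t)^{-\theta}G_t\preceq t^{-\theta}A_+\preceq A\preceq t^{\theta}A_-\preceq t^\theta(2t)^\theta G_t .
$$
Thus $\kappa\le(2M^2)^{2/p}\le M^{6/p}$. For $R\ge45$, take $p=\lfloor\sqrt{R/5}\rfloor-1$. Then $p\ge2$ and $p\ge\frac12\sqrt{R/5}$, so $6/p\le27/\sqrt R$. ∎

**Remark 3.1 (an explicit step without exactness).** Drop the equations in $W_t$, and give each new node multiplier $1$. While some stored node has $\ell_i\le\tau:=1/(12(p+1)^2)$, replace $u_i$ by $0$ or $2u_i$, whichever makes $\Phi_t+\sum_ju_j$ smaller.

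This step does not increase that quantity. To see it, let $g_-(s)=\operatorname{tr}(A_-+sb_ib_i^T)^p$ and $g_+(s)=\operatorname{tr}(A_++sc_ic_i^T)^{-p}$. The first is increasing and the second is decreasing. By (3.1), $|g_\pm''|\le2(p+1)\tau|g_\pm'|$ on $[-1,2]$, so $|g'_\pm|$ varies there by a factor at most $1+\theta$. Deletion corresponds to $s=-1$. Doubling corresponds to $s=2^{1-\theta}-1\le1-\theta$ in $g_-$, and to $s=2^{1+\theta}-1\in[1+\theta,2]$ in $g_+$. Hence the average change over the two options is nonpositive.

It follows that $\Phi_t+\sum_j u_j\le3t$. At most $24(p+1)^2N$ nodes remain after each arrival, and $\kappa\le(3M)^{4/p}$. Each node is doubled at most $\log_2(3M)$ times, so the total cost is $M\log M\cdot\operatorname{poly}(N,p)$ real arithmetic operations.

| Deterministic algorithm | Stored nodes | Bound on $\kappa$ | Exact on $V$ |
|---|---|---|---|
| SCSP on $V$ | $N$ | none | yes |
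| SCSP on $V$ and all products | $N(N+3)/2$ | $1$ | yes |
| Merge-and-reduce with [2] | $O(N\log^3M)$ | $2$ | no |
| Algorithm 1 | $O(N\log^2M)$ | $2$ | yes |
| Algorithm 1, $R\ge45$ | $RN$ | $M^{27/\sqrt R}$ | yes |

*Table 1. Guarantees for one-pass pruning.*

## 4. Limits on conditioning under bounded storage

### 4.1. Assumptions

In this section $V$ is the space of affine functions on $\mathbb R^{N-1}$. The algorithm is subject only to Definition 2.2. In particular:

- it may know $M$ and all input weights in advance;
- it may use unlimited computation and keep unlimited information about the past, including $G_t$;
- it may choose its final weights freely, and need not preserve any moment.

It may not return to a discarded node. The bounds therefore count candidate nodes, not bits of memory.

### 4.2. Lower bounds

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Let $K=RN$ with $R\ge1$, and suppose that
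$$
\Lambda:=\min\{N/R,\ \log(M/N)\}\ge C\log 2R .
$$
For every $K$-node pruning algorithm, there are $M$ distinct nodes on the unit sphere, with weights $w_t=M^{8t}$, such that every positive rule $\nu$ on the finally stored nodes satisfies
$$
\kappa(\nu,\mu_M)\ge\exp\left(\frac{c\,\Lambda}{\sqrt R\,\log 2R}\right).
$$

The proof is in Appendix A. We first record three consequences. Let $\kappa^*(N,K,M)$ be the infimum of the condition numbers that $K$-node pruning algorithms can guarantee for all $N$-dimensional spaces and all inputs of length $M$.

**Corollary 4.2 (dependence on the input length).** If $K=RN$, $R\ge45$ and $N^C\le M\le e^{N/R}$, then
$$
M^{c/(\sqrt R\log 2R)}\le\kappa^*(N,K,M)\le M^{27/\sqrt R}.
$$
This holds whether or not exactness is required.

*Proof.* The hypotheses give $R\le N$ and $\Lambda\ge\frac12\log M$. For $C$ large, Theorem 4.1 applies. The upper bound is Theorem 3.1. ∎

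**Corollary 4.3 (linear storage).** For each fixed $R\ge1$ and all large $N$, every $RN$-node pruning algorithm has $\kappa\ge e^{c_RN}$ on some input of length $\lceil Ne^N\rceil$. Here $c_R>0$ depends only on $R$.

*Proof.* In this case $\Lambda=N/R$. ∎

This covers SCSP with any window of size $O(N)$ and any deterministic sign rule. By [2], the same input contains $4N$ nodes that support a rule with $\kappa\le9$.

**Corollary 4.4 (storage independent of the input length).** Suppose a $K$-node pruning algorithm guarantees $\kappa\le\kappa_0$ on inputs of every length, where $\kappa_0\ge2$. Then
$$
K\ge\frac{c\,N^{5/3}}{(\log N\,\log\kappa_0)^{2/3}} .
$$
This remains true if the guarantee is required only for unit weights and nodes on the unit sphere, with repetitions allowed.

*Proof.* A finite condition number on full-rank inputs requires $R\ge1$. We may assume $R\le N$, so $\log2R\le2\log N$. Take $M$ large enough that $\Lambda=N/R$. If Theorem 4.1 does not apply, then $R\ge cN/\log N$. If it does, then $R^{3/2}\ge cN/(\log N\log\kappa_0)$. Either inequality gives the claim.

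The weights in Theorem 4.1 are integers. An algorithm for unit weights gives one for these inputs, by feeding it $w_t$ consecutive copies of $x_t$. ∎

### 4.3. Outline of the construction

A new node of very large weight acts almost like a new coordinate. By placing it in the common zero set of selected linear functions, we keep their values on the earlier nodes available. This lets us maintain about $N$ functions and form linear combinations of them *after* seeing which nodes were discarded.

We group nodes into blocks. Each block carries a function $z$ with values in $\mathbb R^k$, where $k\approx R\log2R$. On stored nodes, $|z|^2$ exceeds its average over the block. We merge many blocks after rotating their $z$-values. Once the algorithm has reduced the merged block to $O(kR)$ nodes, no weighting of them is isotropic to relative accuracy $cR^{-1/2}$. A linear change of $z$ then increases the excess by a factor $1+cR^{-1/2}$. Each level of merging occupies $O(k)$ functions, so there is room for about $N/k$ levels.

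Geometric weights also appear in the online lower bound of [6]. Exploiting final discards recursively is analogous to the quantile lower bound of Cormode and Veselý [7].

## 5. Conclusion

Exact moment matching can be repeated indefinitely without loss, which is why Carathéodory–Steinitz pruning has storage independent of the input length. Approximate preservation of a mass matrix behaves differently. For deterministic one-pass algorithms with final discards and $RN$ nodes, the best worst-case condition number is a power of $M$ throughout the range of Corollary 4.2. Its exponent is of order $R^{-1/2}$, up to a logarithmic factor.

Three questions remain. The optimal length-independent node count for bounded condition number lies between $N^{5/3-o(1)}$ and $O(N^2)$, and we do not know its exponent. We have not analyzed the running time of the exact algorithm. Finally, our hard inputs use high-dimensional nodes and either a very large range of weights or very many repetitions. The corresponding tradeoff for inputs of limited dynamic range is not determined here.

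## Appendix A. Proof of Theorem 4.1

We use the following concentration inequality [13, Theorem 5.17]. Let $O_1,\dots,O_J$ be independent and Haar distributed on $SO(k)$. Let $g$ be $L_0$-Lipschitz for the metric $(\sum_j\|O_j-O_j'\|_F^2)^{1/2}$. Then, for $y>0$,
$$
\mathbb P(g\ge\mathbb Eg+y)\le\exp\left(-\frac{(k-2)y^2}{24L_0^2}\right). \tag{A.1}
$$

### A.1. Sums of randomly rotated matrices

The first lemma is a bound of Alon–Boppana type; compare [2, 17]. We need it specifically for the largest eigenvalue, and with failure probability exponentially small in $k^2$.

**Lemma A.1.** There are absolute constants $k_0$ and $c_1>0$ with the following property. Let $Q\ge k\ge k_0$, and let $D_1,\dots,D_J\succeq0$ be $k\times k$ matrices with
$$
\sum_j\operatorname{tr}D_j=1,\qquad \operatorname{rank}D_j\le k/2,\qquad\sum_j\operatorname{rank}D_j\le Q. \tag{A.2}
$$
For independent Haar rotations $O_j$, the matrix $A=\sum_jO_jD_jO_j^T$ satisfies
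$$
\mathbb P\left(k\lambda_{\max}(A)<1+\tfrac1{16}\sqrt{k/Q}\right)\le2e^{-c_1k^2}.
$$

*Proof.* Put $s=\lfloor k/1024\rfloor\ge k/2048$. Let $b$ range over the nonzero eigenvalues of all the $D_j$, with multiplicity. If there are at most $s$ of them, then $k\lambda_{\max}(A)\ge k/s\ge2$, and we are done.

*Step 1: truncation.* Otherwise, by continuity, there is $\lambda>0$ with $\sum_b\min(b,\lambda)^2=s\lambda^2$. At most $s$ eigenvalues exceed $\lambda$. Let $F_j$ be $D_j$ with its eigenvalues capped at $\lambda$, and put
$$
\beta=\sum_b(b-\lambda)_+,\qquad \omega^2=k\sum_j\|F_j\|_F^2=ks\lambda^2 .
$$
Cauchy–Schwarz gives $\omega\ge(1-\beta)\sqrt{k/Q}$, so
$$
\beta+\omega\ge\sqrt{k/Q}. \tag{A.3}
$$
Write
$$
A=\frac{1-\beta}{k}I+X+A',\qquad X=\sum_jX_j,\qquad X_j=O_jF_jO_j^T-\frac{\operatorname{tr}F_j}{k}I .
$$
Here $A'\succeq0$ has trace $\beta$ and rank at most $s$. The $X_j$ are independent and centered, with $\|X_j\|\le\lambda$. By rotation invariance, $\mathbb EX_j^2=(\operatorname{tr}X_j^2/k)I$.

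*Step 2: moments.* For a nonzero $F_j$, let $m_r=\operatorname{tr}F_j^r/k$. The rank condition gives $m_1^2\le m_2/2$, and Cauchy–Schwarz gives $m_2^2\le m_1m_3$. Therefore
$$
\frac{\operatorname{tr}X_j^2}{k}=m_2-m_1^2\ge\frac{m_2}2,\qquad
\frac{\operatorname{tr}X_j^3}{k}\ge\frac{(m_2-m_1^2)(m_2-2m_1^2)}{m_1}\ge0 .
$$
Set $\sigma^2=k^{-1}\sum_j\operatorname{tr}X_j^2$, so that $\omega/\sqrt2\le k\sigma\le\omega$. Let $\xi$ be a uniformly chosen eigenvalue of the random matrix $X/\sigma$.

When powers of $X$ are expanded, terms in which some index occurs exactly once have mean zero. Also, $\operatorname{tr}(X_iX_jX_iX_j)\le\operatorname{tr}(X_i^2X_j^2)$. Hence
$$
\mathbb E\xi=0,\qquad\mathbb E\xi^2=1,\qquad\mathbb E\xi^3\ge0,\qquad\mathbb E\xi^4\le3+\lambda^2/\sigma^2\le3+2k/s\le4099 .
$$
Since $(\xi-\frac12)(\xi+1)^2=\xi^3+\frac32\xi^2-\frac12$, Hölder's inequality gives
$$
1\le\mathbb E\big[(\xi-\tfrac12)_+(\xi+1)^2\big]\le\big(\mathbb E(\xi-\tfrac12)_+\big)^{1/3}\big(\mathbb E(|\xi|+1)^4\big)^{2/3}.
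$$
Thus $\mathbb E(\xi-\frac12)_+\ge c$.

*Step 3: concentration.* With $P$ ranging over orthogonal projections, define
$$
g_1=\max_P\operatorname{tr}P(X-\tfrac\sigma2I),\qquad g_2=\max_{\operatorname{rank}P=s}(-\operatorname{tr}PX).
$$
Step 2 gives $\mathbb Eg_1=k\sigma\,\mathbb E(\xi-\frac12)_+\ge c\omega$. Moreover,
$$
\mathbb Eg_2\le\sqrt s\,\mathbb E\|X\|_F\le\omega\sqrt{s/k}\le\omega/32 .
$$
Both functions are $1$-Lipschitz in $X$ for the nuclear norm, and
$$
\|OFO^T-O'FO'^T\|_*\le2\|F\|_F\|O-O'\|_F .
$$
So both are $(2\omega/\sqrt k)$-Lipschitz in $(O_1,\dots,O_J)$. Apply (A.1) to $-g_1$ and $g_2$. With probability at least $1-2e^{-c_1k^2}$, we have $g_1>0$ and $g_2\le\omega/16$. Assume both inequalities hold.

*Step 4: two cases.* If $\beta\le\omega/4$, then $\lambda_{\max}(X)>\sigma/2$ and (A.3) give
$$
k\lambda_{\max}(A)\ge1-\beta+\frac{\omega}{2\sqrt2}\ge1+\frac{\omega}{10}\ge1+\frac2{25}\sqrt{k/Q}.
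$$
If $\beta>\omega/4$, take a rank-$s$ projection $P$ whose range contains that of $A'$. Then
$$
\operatorname{tr}PA\ge(1-\beta)\frac sk-\frac{\omega}{16}+\beta\ge\frac sk+\frac\beta2 .
$$
Hence $k\lambda_{\max}(A)\ge1+\beta\ge1+\frac15\sqrt{k/Q}$, again by (A.3). ∎

### A.2. Choosing the rotations one at a time

From now on, assume
$$
k\ge k_0,\qquad k\le Q\le c_2k^2/\log k, \tag{A.4}
$$
where $c_2$ is a sufficiently small absolute constant and $k_0$ is enlarged if necessary. Put
$$
\gamma=\tfrac1{64}\sqrt{k/Q},\qquad J=\lceil4k^2/\gamma^2\rceil .
$$

The pruning algorithm can react to each rotation before the next block is built. The following lemma allows for this.

**Lemma A.2.** For $j=1,\dots,J$ in turn, suppose we are given

- a $k\times k$ matrix $\Gamma_j\succeq0$ with $\operatorname{tr}\Gamma_j\le1$;
- a list of at most $Q$ unit vectors $e_{ji}\in\mathbb R^k$, spanning a space of dimension at most $k/2$.

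These data may depend on our earlier choices. We can choose $O_j\in SO(k)$, before seeing any later data, so that:

(a) $\lambda_{\max}\big(J^{-1}\sum_jO_j\Gamma_jO_j^T\big)\le(1+\gamma)/k$;

(b) every probability vector $u$ on the listed vectors with at most $Q$ nonzero entries satisfies
$$
k\lambda_{\max}\Big(\sum_{j,i}u_{ji}\,O_je_{ji}e_{ji}^TO_j^T\Big)\ge1+3\gamma .
$$

*Proof.* We use the method of conditional expectations. Put $n=\lceil2kQ/\gamma\rceil$. A *pattern* is a pair $(u,D)$ with all entries in $n^{-1}\mathbb Z$, where

- $u$ is a probability vector on $[J]\times[Q]$ with at most $Q$ nonzero entries;
- $D=(D_1,\dots,D_J)$ consists of nonnegative diagonal matrices satisfying (A.2).

Since $J$, $Q$ and $n$ are polynomially bounded in $k$, there are at most $e^{CQ\log k}$ patterns.

When the $j$-th data arrive, pad the list with zero vectors to length $Q$. For each $u$ occurring in a pattern, choose $W_j^u\in SO(k)$ whose columns are eigenvectors of $B_j^u=\sum_iu_{ji}e_{ji}e_{ji}^T$.

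Once $O_1,\dots,O_j$ are fixed, let $\pi_j(u,D)$ be the probability, over independent Haar rotations $U_l$, that
$$
k\lambda_{\max}\Big(\sum_{l\le j}O_lW_l^uD_l(O_lW_l^u)^T+\sum_{l>j}U_lD_lU_l^T\Big)<1+4\gamma .
$$
Put $Y_l=O_l\Gamma_lO_l^T-(\operatorname{tr}\Gamma_l/k)I$, and define
$$
\Psi_j=\sum_{(u,D)}\pi_j(u,D)+\frac{k^2}{\gamma^2J^2}\Big(\Big\|\sum_{l\le j}Y_l\Big\|_F^2+J-j\Big).
$$
By Lemma A.1 and (A.4), $\Psi_0\le2e^{CQ\log k-c_1k^2}+\frac14<1$.

Fix the $j$-th data and let $O_j$ be Haar distributed. Each $O_jW_j^u$ is then Haar distributed, so $\mathbb E\pi_j=\pi_{j-1}$. Also $\mathbb EY_j=0$ and $\|Y_j\|_F\le1$. Hence $\mathbb E\Psi_j\le\Psi_{j-1}$, and we can choose $O_j$ with $\Psi_j\le\Psi_{j-1}$.

At the end, $\Psi_J<1$. This gives $\|\sum_lY_l\|_F\le\gamma J/k$, which implies (a). Each $\pi_J(u,D)$ is $0$ or $1$, so all of them are $0$.

For (b), round the entries of $u$ up or down to multiples of $1/n$, preserving their sum, to obtain $\tilde u$. Zero entries remain zero, and the $\ell^1$ change is at most $Q/n$. The matrices $B_j^{\tilde u}$ satisfy (A.2). Round their joint list of eigenvalues in the same way to obtain a pattern $(\tilde u,D)$. Together, the two roundings change the matrix in (b) by at most $2Q/n\le\gamma/k$ in operator norm. Since $\pi_J(\tilde u,D)=0$, (b) follows. ∎

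### A.3. Blocks

At time $t$, a *block* is a set $I\subseteq[t]$ with a map $z:I\to\mathbb R^k$, extended by zero outside $I$. Its *functions* are the indicator $\mathbf 1_I$ and the $k$ coordinates of $z$, viewed as vectors in $\mathbb R^t$.

A block is *finished at level $\ell$* if:

1. $|I|=J^\ell$ and $\sum_{i\in I}|z(i)|^2\le|I|$;
2. the values of $z$ span a space of dimension at most $k/2$;
3. at most $Q$ indices of $I$ are stored, and each stored index satisfies $|z(i)|^2\ge(1+\gamma)^\ell$.

Since discards are final, a finished block remains finished. A single index with a unit vector as its $z$-value is finished at level $0$.

An *open* block of level $\ell$ absorbs disjoint finished blocks $(I_j,z_j)$ of level $\ell-1$, one at a time. It runs its own instance of Lemma A.2. The $j$-th data are
$$
\Gamma_j=|I_j|^{-1}\sum_{i\in I_j}z_j(i)z_j(i)^T
$$
and the vectors $z_j(i)/|z_j(i)|$ at the currently stored indices of $I_j$. We add $I_j$ to $I$ and set $z=O_jz_j$ on $I_j$. After $J$ absorptions the block is no longer open, and we call it *full*.

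**Lemma A.3.** Suppose a full block of level $\ell$ has at most $Q$ stored indices. Then some linear map applied to $z$ makes it finished at level $\ell$.

*Proof.* If no index is stored, use the zero map. Otherwise put $e_i=z(i)/|z(i)|$ for each stored $i$. All these indices were listed when their blocks were absorbed. By Lemma A.2(b) and the minimax theorem,
$$
\max_{B\succeq0,\ \operatorname{tr}B=k}\ \min_i\,e_i^TBe_i=\min_u\,k\lambda_{\max}\Big(\sum_iu_ie_ie_i^T\Big)\ge1+3\gamma\ge(1+\gamma)^2,
$$
where $u$ ranges over probability vectors on the stored indices.

Take a maximizer $B$, and let $\Gamma=|I|^{-1}\sum_{i\in I}z(i)z(i)^T$. The absorbed blocks have equal sizes, so $\Gamma$ is the matrix in Lemma A.2(a). Thus
$$
\operatorname{tr}B\Gamma\le1+\gamma,\qquad z(i)^TBz(i)\ge(1+\gamma)^{\ell+1}\quad\text{for stored }i\in I. \tag{A.5}
$$

The left sides of (A.5) are at most $Q+1$ linear functionals of $B$. We reduce the rank of $B$ while preserving them, by the argument of Barvinok [1] and Pataki [14]. Write $B=WW^T$, where $W$ has $q$ independent columns. If $q(q+1)/2>Q+1$, there is a nonzero symmetric $Z$ such that all the functionals vanish on $WZW^T$. Let $\zeta$ be an eigenvalue of $Z$ of largest modulus. Then $W(I-Z/\zeta)W^T$ is positive semidefinite, has smaller rank, and gives the same values.

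After repeating this step, $\operatorname{rank}B\le\sqrt{2Q+2}\le k/2$. Replace $z$ by $(1+\gamma)^{-1/2}B^{1/2}z$. The three required properties follow from (A.5) and the rank bound. ∎

### A.4. Construction of the input

For a large absolute constant $C_1$, set
$$
k=\lceil C_1R\log2R\rceil,\qquad Q=\lceil8kR\rceil,\qquad 
L=\left\lfloor\min\left\{\frac N{8k},\ \frac{\log(M/N)}{\log J}\right\}\right\rfloor .
$$
Then (A.4) holds and $\log J\le C\log2R$. If the constant in the hypothesis of Theorem 4.1 is large enough, we have
$$
L\ge1,\qquad L\ge\frac{c\Lambda}{\log2R},\qquad\gamma\ge\frac1{192\sqrt R},\qquad L+\frac KQ\le\frac N{4k}. \tag{A.6}
$$

We maintain blocks whose index sets partition $[t]$. After the algorithm has chosen $S_t$, create the finished level-$0$ block $\{t\}$. Then perform the following operations for as long as possible:

- Absorb a finished block of level $\ell<L$ into the open block of level $\ell+1$. Start that open block if none exists.
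- Apply Lemma A.3 to a full block with at most $Q$ stored indices.

Stop the construction as soon as a finished block of level $L$ appears, and call that time $T$.

Let $\mathcal F_t\subseteq\mathbb R^t$ be the span of the functions of all blocks after these operations, with $\mathcal F_0=\{0\}$. Both operations only form linear combinations of existing functions. Therefore
$$
\mathcal F_t\subseteq\mathcal F_{t-1}\oplus\mathbb R . \tag{A.7}
$$

Suppose the construction has not stopped at time $t$. There are at most $L$ open blocks. Every other block is full and contains more than $Q$ stored indices, so there are at most $K/Q$ of those. Each block has at most $J^L$ indices. By (A.6),
$$
t<NJ^L\le M,\qquad \dim\mathcal F_t\le\frac N{4k}(k+1)\le\frac N2 .
$$
Thus the construction stops at some $T\le M$. By (A.7), $\dim\mathcal F_t\le N/2+1\le N-3$ for all $t\le T$, where we used $N\ge8k$.

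It remains to specify the nodes presented to the algorithm. Recall that $w_t=M^{8t}$. For $y\in\mathbb R^t$, define the linear function
$$
f_y(x)=\sum_{i\le t}y_i\,w_i^{-1/2}\langle x_i,x\rangle\in V .
$$
For $t\le T$, choose a unit vector $x_t\in\mathbb R^{N-1}$ such that
$$
f_y(x_t)=0\qquad\text{for all }y\in\mathcal F_{t-1}. \tag{A.8}
$$
For $T<t\le M$, impose the same condition with $\mathcal F_T$. The solution space always has dimension at least $2$, so the nodes can be chosen distinct. Since the algorithm is deterministic, this procedure defines a fixed input on which it makes exactly the choices used above.

Let $y\in\mathcal F_T$ and $i\le T$. By (A.7), the restriction of $y$ to $[i-1]$ lies in $\mathcal F_{i-1}$. By (A.8), that restriction contributes nothing to $f_y(x_i)$. Hence
$$
\sqrt{w_i}\,f_y(x_i)=y_i+\sum_{t>i}y_t\sqrt{w_i/w_t}\,\langle x_t,x_i\rangle,
$$
and so
$$
\big|\sqrt{w_i}\,f_y(x_i)-y_i\big|\le M^{-4}\sum_t|y_t| . \tag{A.9}
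$$
The same bound holds, with Euclidean norms, for vector-valued $y$ whose coordinates lie in $\mathcal F_T$.

### A.5. The condition number

Let $(I,z)$ be the finished block of level $L$. Put $\rho=(1+\gamma)^L$ and $\epsilon=M^{-3}$. From $J^L\le M$ we get $\rho\le M$ and $\gamma\ge M^{-1/2}$. Also $M\ge k_0$, which we may take to be large.

The space $\mathcal F_T$ contains the coordinates of $z$, the vector $\mathbf 1_I$, and the sum $\mathbf 1_{[T]}$ of all block indicators. We have $\sum_i|z(i)|\le|I|\le M$. So, for each of $z$, $\mathbf 1_I$ and $\mathbf 1_{[T]}$, the error in (A.9) is at most $\epsilon$. Define
$$
\Pi_+=|f_z|^2+\epsilon f_{\mathbf 1_{[T]}}^2,\qquad \Pi_-=f_{\mathbf 1_I}^2 .
$$
Both are sums of squares of functions in $V$.

We claim that every $i\in S_M$ satisfies
$$
\Pi_+(x_i)\ge\rho\left(\frac{1-\epsilon}{1+\epsilon}\right)^2\Pi_-(x_i). \tag{A.10}
$$
There are three cases.

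- If $i\in I$, then $i$ was stored at time $T$. So $w_i\Pi_+(x_i)\ge(\sqrt\rho-\epsilon)^2\ge\rho(1-\epsilon)^2$, while $w_i\Pi_-(x_i)\le(1+\epsilon)^2$.
- If $i\in[T]\setminus I$, then $w_i\Pi_+(x_i)\ge\epsilon(1-\epsilon)^2\ge\rho\epsilon^2\ge\rho\,w_i\Pi_-(x_i)$.
- If $i>T$, both sides vanish.

For the full input, (A.9) and $\sum_i|z(i)|^2\le|I|$ give
$$
\begin{aligned}
\int\Pi_+\,d\mu_M&\le\big(\sqrt{|I|}+\epsilon\sqrt M\big)^2+\epsilon M(1+\epsilon)^2\le(1+7\epsilon M)|I|,\\
\int\Pi_-\,d\mu_M&\ge(1-\epsilon)^2|I| .
\end{aligned}
$$

Now let $\nu$ be any positive rule on the stored nodes, and suppose it satisfies (2.1) with constants $a,b$. Those inequalities extend to sums of squares. Integrating (A.10) against $\nu$ yields
$$
\frac ba\ge\rho\,\frac{(1-\epsilon)^4}{(1+\epsilon)^2(1+7\epsilon M)}\ge\frac{\rho}{1+8M^{-2}}\ge\sqrt\rho .
$$
The last step uses $1+8M^{-2}\le1+\gamma/3\le\sqrt{1+\gamma}\le\sqrt\rho$. By (A.6),
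$$
\log\kappa(\nu,\mu_M)\ge\frac L2\log(1+\gamma)\ge\frac{c\,\Lambda}{\sqrt R\,\log2R},
$$
which proves Theorem 4.1. ∎
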